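# Worst-Case Storage Capacity of Large Committee Machines with Binary Patterns

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that any $P$ distinct binary patterns, in any dimension and with any binary outputs, can be stored by a fully connected committee machine with $O(P/\log^2P)$ hidden threshold units. A randomized algorithm finds the couplings in expected polynomial time. The order is optimal for the worst training set, so the capacity that $K$ hidden units can guarantee on binary patterns is $\Theta(K\log^2K)$.

## I. Introduction

Monasson and Zecchina [1] study the capacity of a committee machine by counting its internal representations, that is, the states taken by the $K$ hidden units on the $P$ examples. Their replica calculation concerns non-overlapping machines and random binary patterns. Here we ask how many binary patterns a committee can store when neither the patterns nor the outputs are random. A non-overlapping machine offers no such guarantee, since it cannot give XOR outputs to four patterns that differ only in two inputs of one receptive field. For the fully connected machine we show that the answer is of order $K\log^2K$, which is what counting internal representations allows on the worst training set.

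The counting bound is classical [2,3]. With $N$ inputs, it limits the load per coupling $\alpha=P/(NK)$ to $O(\log K)$. Constructions, on the other hand, have relied on hypotheses about the patterns. Baum [4] stores $P$ patterns with $O(\lceil P/N\rceil)$ units if they are in general position, which large sets of binary patterns are not. Without general position, real patterns may require $P-1$ units, as collinear points with alternating outputs show. Sequential learning on Boolean data [5] converges because one vertex of the cube can always be cut off, but this argument again gives order $P$ units.

More is known when the training set is the whole cube. Most Boolean functions need $\Omega(2^N/N^2)$ units [6]. Exact hyperplane covers give the upper bound $O(2^N/N)$ [7], recently improved to $O(2^N/N^2)$ [8]. This is the closest earlier result. Applied to a training set with $P\ll2^N/N^2$, however, it gives more units than patterns. For arbitrary sets of binary patterns, Baldi and Vershynin [9] proved that a single unit has at least $2^{(\log_2P)^2/16}$ internal representations. We show that this order of entropy can be used for storage by all units at once, for every choice of outputs. In particular, the theorem of [8] holds with the cube replaced by any of its subsets, however sparse, and with $2^N$ replaced by the size of that subset.

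The method is to cover the positive examples by hyperplanes, each passing through about $\log^2P$ of them and through no negative example. We use Lupanov's idea [10] of treating together the blocks of a truth table that contain the same piece. An arbitrary training set has no repeated pieces, so a substitute must be created. We cut all its blocks with one random hyperplane and prove that, given the coarse part of the couplings, the numbers of wanted and unwanted points in each cut are nearly independent Poisson variables. This holds for every large block because subsets of the cube have few additive relations, by a theorem of Kane and Tao [11]. A contraction argument, adapted from Nelson and Norin [12], removes the dependence on $N$.

Sec. **II** defines the model, states the results and reduces them to the existence of one large flat. Sec. **III** controls linear relations among patterns. Sec. **IV** describes the reduction by blocks, and Sec. **V** proves the Poisson approximation. These steps are assembled in Sec. **VI**, which also gives the learning algorithm.

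## II. The Flat Covering Approach

The machine has $N$ inputs, an odd number $K$ of hidden units and real couplings $J_\ell\in\mathbb R^N$. Its output is

$$\sigma(\xi)=\operatorname{sign}\sum_{\ell=1}^K\tau_\ell,\qquad \tau_\ell=\operatorname{sign}(J_\ell\cdot\xi),$$

with $\operatorname{sign}0=+1$. Patterns belong to $Q_N=\{\xi\in\{0,1\}^N:\xi_1=1\}$. The clamped first input supplies the thresholds, and the $\pm1$ coding is equivalent by a linear change of variables. Logarithms are in base 2, and $L=\log P$.

Let $K(P)$ be the least $K$ such that, for every $N$ and every $X\subset Q_N$ with $|X|=P$, the machine can realize all $2^P$ assignments of outputs. A *flat* of $X$ is the intersection of $X$ with a linear subspace. Every single pattern is a flat.

**Theorem 1.** *There is an absolute constant $C$ such that, for all $P\ge2$, all $N$ and all $X\subset Q_N$ with $|X|=P$, every $S\subset X$ is a disjoint union of at most $CP/\log^2P$ flats of $X$.*

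**Theorem 2.** *There is an absolute constant $C'$ such that, as $P\to\infty$,*

$$(1-o(1))\frac{P}{\log^2P}\le K(P)\le C'\frac{P}{\log^2P}.$$

*The lower bound remains true with adjustable output weights. Given any $P$ distinct patterns in $Q_N$ and their outputs, a randomized algorithm finds a committee that stores them and satisfies the upper bound, in expected time polynomial in $N$ and $P$.*

The lower bound is the usual count. One unit realizes at most $2\sum_{i<N}\binom{P-1}{i}\le P^N$ dichotomies [2], so there are at most $P^{NK}$ internal representations. An adjustable output unit contributes at most a factor $P^{K+1}$. Realizing all outputs therefore requires

$$P\le(NK+K+1)L. \tag{1}$$

Take $N=\lceil L\rceil+1$ to obtain the bound.

The upper bound follows from Theorem 1. Let $F$ be a flat, and let $\phi_0,\dots,\phi_d$ be an integer basis of the linear forms vanishing on $F$. Each point of $X\setminus F$ is a zero of $\sum_it^i\phi_i$ for fewer than $N$ values of $t$. Some integer $0\le t\le NP$ thus gives an integer form $\phi$ that vanishes on $X$ exactly at $F$. If $F=X$, take $\phi=0$. On $X$ we have

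$$\operatorname{sign}(1+2\phi)+\operatorname{sign}(1-2\phi)=2\cdot\mathbf 1_F .$$

Partition the positive examples into flats, use such a pair of units for each flat, and add one unit equal to $-1$. The sum of the votes is then exactly the required output.

For $S\subset X$, write $f(X,S)$ for the largest size of a flat of $X$ contained in $S$. The rest of the paper proves the following statement.

**Proposition.** *There are absolute constants $c>0$ and $P_0$ such that, if $S\subset X\subset Q_N$, $|X|=P\ge P_0$ and $\rho=|S|/P\ge L^{-2}$, then*

$$f(X,S)\ge\frac{cL^2}{\log(2/\rho)}. \tag{2}$$

To deduce Theorem 1, remove such flats from $S$ one after another, keeping $X$ fixed. At most $(i+2)2^{-i}P/(cL^2)$ flats are removed while the remaining density lies in $(2^{-i-1},2^{-i}]$. Once it falls below $L^{-2}$, use single points. The total is at most $(6/c+1)P/L^2$. For $P<P_0$ single points suffice, after enlarging $C$.

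## III. Analysis of Free Sets

Call $I\subset X$ *free in $X$* if it is linearly independent and is a flat of $X$. Subsets of free sets are free. We identify a tuple of $j$ patterns with the matrix that has them as rows.

Two standard facts will be used repeatedly. First, over any field, a subspace of dimension $d$ contains at most $2^d$ vectors with entries $0,1$, because some $d$ coordinates determine its points (see [13]). Second, if $w$ has independent coordinates with atoms at most $1/M$, and $A$ has $j$ linearly independent rows, then

$$\Pr[Aw=t]\le M^{-j}\quad\text{for every }t. \tag{3}$$

To see this, condition on the coordinates outside a nonsingular $j\times j$ submatrix.

The first lemma reduces the problem to low dimension.

**Lemma 1.** *Let $S\subset X\subset Q_N$, $|X|=P$ and $|S|=\rho P>0$. For every integer $k\ge1$, either $S$ contains $k$ points forming a free set in $X$, or at least half of $S$ lies in a subspace of dimension at most $k(4L/\rho+1)$.*

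*Proof.* Assume that there is no such free set. A subspace $W$ partitions $X\setminus W$ into classes

$$[x]_W=(X\setminus W)\cap(W+\mathbb Rx).$$

Put

$$\Phi(W)=L\,|X\cap W|+\sum_{x\in X\setminus W}\log\big|[x]_W\big| .$$

Then $0\le\Phi\le PL$, and the contribution of each point is nondecreasing as $W$ grows.

Start from $W=0$. Choose $I\subset S$ maximal among the free sets that are linearly independent modulo $W$. Set $V=\operatorname{span}I$ and $W'=W\oplus V$. The dimension increases by less than $k$.

Let $x\in S\setminus W'$. By maximality $I\cup\{x\}$ is not a flat. Since $I$ is a flat, $[x]_V$ has at least two members. They all lie in one $W'$-class, but in pairwise distinct $W$-classes. Indeed, suppose that two members satisfy $y'=ay+v=a'y+w$ with $v\in V$ and $w\in W$. Since $y\notin W'$, we get $a=a'$ and then $v=w=0$. The first coordinate now gives $y'=y$.

Hence every member of $[x]_V$, except one with the largest $W$-class, has its class at least doubled in passing from $W$ to $W'$. Summing over these $V$-classes gives

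$$\Phi(W')-\Phi(W)\ge\tfrac12|S\setminus W'|.$$

Replace $W$ by $W'$ and repeat until half of $S$ is absorbed. Each step before the last increases $\Phi$ by at least $\rho P/4$, so there are at most $4L/\rho+1$ steps. ∎

The second lemma rests on the theorem of Kane and Tao [11]: *for every $Z\subset\{0,1\}^n$, the equation $z_1+z_2=z_3+z_4$, with addition in $\mathbb Z^n$, has at most $|Z|^{\log 6}$ solutions in $Z^4$.* Note that $\log6<13/5$.

The same bound holds for any equation $\sum_{i=1}^4a_iz_i=t$ with nonzero rational coefficients. To see this, clear denominators and put $\widehat Z(\theta)=\sum_{z\in Z}e^{2\pi i\theta\cdot z}$. By Hölder's inequality on the torus, the number of solutions is at most

$$\int\prod_{i=1}^4|\widehat Z(a_i\theta)|\,d\theta\le\int|\widehat Z(\theta)|^4\,d\theta\le|Z|^{13/5}. \tag{4}$$

**Lemma 2.** *Let $R\subset Z\subset Q_n$ with $|R|\ge\beta|Z|>0$. Draw $x_1,\dots,x_k$ independently and uniformly from $R$. They are distinct and form a free set in $Z$, except with probability at most*

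$$2^{5k+1}n^3\beta^{-3}|Z|^{-2/5}. \tag{5}$$

*Proof.* The probability of linear dependence is at most $\sum_{i\le k}2^{i-1}/|R|\le2^k/|R|$.

Suppose the points are independent but do not form a flat. Then another point $y\in Z$ equals $\sum_{i\in\Gamma}c_ix_i$, with nonzero rational coefficients of sum 1. No three vertices of the cube are collinear, so $|\Gamma|\ge3$.

Fix one of the at most $2^k$ choices of $\Gamma$, and relabel so that $1,2,3\in\Gamma$. Condition on the other points of $\Gamma$, and let $V$ be their span. Choose a set $E$ of $\dim V\le k-3$ coordinates that determine the points of $V$. For any $x$, let $\bar x$ be $x$ minus the point of $V$ that agrees with it on $E$. Then

$$\bar y=c_1\bar x_1+c_2\bar x_2+c_3\bar x_3,$$

and $\bar x_1,\bar x_2,\bar x_3$ are independent on some set $E'$ of three coordinates.

The set $E'$ and the entries of $y,x_1,x_2,x_3$ on $E\cup E'$ therefore determine $c_1,c_2,c_3$. They also determine the vector $y-\sum_{i\le3}c_ix_i\in V$. These data take at most $n^32^{4k}$ values, and by (4) each value allows at most $|Z|^{13/5}$ quadruples. This case has probability at most $2^{5k}n^3|Z|^{13/5}/|R|^3$. Adding the two cases gives (5). ∎

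## IV. Analysis of the Block Reduction

Lemma 2 yields flats with order $L$ points. To reach order $L^2$, we first replace the training set by a smaller one in which each wanted point stands for many of the original wanted points.

Given $D\ge1$ and $0<\beta\le1$, call a pair $R\subset Y\subset Q_n$ *admissible* if

$$\frac{\beta D}{8n}\le|Y|\le D,\qquad |R|\ge\frac\beta4|Y|.$$

**Lemma 3.** *Let $s\ge1$ and $p,\kappa>0$. Suppose a random vector $u\in\mathbb Z^n$ has the following properties.*

*(a) $\Pr[u\cdot x=0]\le\kappa$ for every $x\in Q_n$.*

*(b) For every admissible pair $R\subset Y$, with probability at least $p$ the section $Y\cap u^\perp$ is contained in $R$ and has at least $s$ points.*

*Put $\gamma=p\beta/(6nD)$. Let $R\subset Z\subset Q_n$ satisfy $|Z|>D$ and $|R|\ge\beta|Z|$. Then, with probability at least $\gamma$, the vector $u$ yields a pair $R'\subset Z'\subset Q_n$ such that*

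$$f(Z,R)\ge s\,f(Z',R'),\qquad |Z'|\ge\gamma|Z|,\qquad |R'|\ge\frac\gamma\kappa|Z'|. \tag{6}$$

*Proof.* A *block* of level $j$ consists of the points of $Z$ with prescribed first $j$ coordinates. For each point, take the first level at which its block has at most $D$ points. These blocks partition $Z$. Each is one of at most two children of a block with more than $D$ points, so there are at most $2n|Z|/D$ of them.

Those with fewer than $\beta D/(8n)$ points contain at most $\beta|Z|/4$ points in total. Those in which $R$ has density below $\beta/4$ contain at most $\beta|Z|/4$ points of $R$. Thus at least $\beta|Z|/2$ points of $R$ lie in blocks $Y$ for which $R\cap Y\subset Y$ is admissible. Some level $j$ has at least $\beta|Z|/(2nD)$ such blocks.

Let $\Pi$ set all coordinates after the $j$th to zero. Put $Z'=\Pi(Z\cap u^\perp)$. Let $R'$ consist of the points of $Z'$ whose fibre in $Z\cap u^\perp$ lies in $R$ and has at least $s$ elements. If $Z'\cap H\subset R'$ for a subspace $H$, then $Z\cap u^\perp\cap\Pi^{-1}H$ is a flat of $Z$ inside $R$ with at least $s|Z'\cap H|$ points. This is the first inequality.

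By (a) and (b), $\mathbb E|Z'|\le\kappa|Z|$ and $\mathbb E|R'|\ge3\gamma|Z|$. The variable

$$|R'|-\gamma|Z|-(\gamma/\kappa)|Z'|$$

has mean at least $\gamma|Z|$ and never exceeds $|Z|$. It is therefore positive with probability at least $\gamma$, which gives the other two inequalities. ∎

When the wanted points are already rare, a simple choice of $u$ suffices.

**Lemma 4.** *Let $n\ge64$, and let $b,s$ be positive integers with $s\log n\le b$. For $\beta=2^{-b}$ and $D=2^{24b}$, the hypotheses of Lemma 3 can be met with $\kappa=1$ and $\gamma\ge2^{-55bs}$.*

*Proof.* We have $b\ge6$, $n^s\le2^b$ and $5s+1\le b$. An admissible pair has $|Y|\ge2^{21b}$. With $k=s$ and density $\beta/4$, the bound (5) is at most $2^{7b+6-8.4b}<1$. So $R$ contains a set $I$ of $s$ points that is free in $Y$.

Put $M=2Dn^s$ and $u=w-w'$, where $w,w'$ are independent and uniform on $\{1,\dots,M\}^n$. The vector $Iw$ takes at most $(nM)^s$ values, so $\Pr[Iu=0]\ge(nM)^{-s}$ by Cauchy–Schwarz. For $y\in Y\setminus I$, the set $I\cup\{y\}$ is independent. By (3),

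$$\Pr[Y\cap u^\perp=I]\ge(nM)^{-s}-DM^{-s-1}=\tfrac12(nM)^{-s}\ge2^{-28bs}.$$

Taking $p=2^{-28bs}$ gives $\gamma\ge2^{-28bs-27b}\ge2^{-55bs}$. ∎

## V. Analysis of Random Sections in the $P\gg1$ Limit

Lemma 4 costs at least $\log n$ bits of density for each point of the section, even when half of the points are wanted. Using it from the start would lose a factor $\log\log P$. The first reduction therefore needs a more accurate estimate.

**Lemma 5.** *Let $L$ be sufficiently large, and put*

$$n=\lceil L^6\rceil,\qquad g=\lceil L^{0.3}\rceil,\qquad D=2^{\lceil L^{0.7}\rceil}.$$

*For $1/n\le\beta\le1$, the hypotheses of Lemma 3 can be met with $s=g$, $p=(\beta/400)^g$ and $\kappa=2n^6/D$.*

*Proof.* Put $k=11g$ and $\Delta=2^{\lceil L^{1/3}\rceil}$. Let $M$ be the power of two with $D/(2n^6)<M\le D/n^6$, and let $M'=M/\Delta$. These scales satisfy

$$n^k=\Delta^{o(1)},\qquad \Delta^k2^{k^2}=D^{o(1)}. \tag{7}$$

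All error terms below are uniform in $\beta$ and in the admissible pair.

We take $u=qw+v$, with three independent ingredients:

- The coarse part $w\in\mathbb Z^n$ has independent coordinates, with $\Pr[w_1=m]\propto e^{-|m|/(nM)}$ and $\Pr[w_i=m]\propto e^{-|m|/M}$ for $i\ge2$.
- The fine part $v$ is uniform on $\{1,\dots,M'\}^n$.
- The multiplier $q$ is uniform among the powers of two in $[1,n^{13}]$. It divides $M'$.

The atoms of each $w_i$ are at most $1/M$, so (3) gives property (a).

Fix an admissible pair $R\subset Y$ and put $B=Y\setminus R$. Let $\nu_R=|R\cap u^\perp|$ and $\nu_B=|B\cap u^\perp|$. Define the following functions of $w$:

$$\mu(x)=\Pr_v[(w+v)\cdot x=0],\qquad\lambda_R=\sum_{x\in R}\mu(x),\qquad\lambda_B=\sum_{x\in B}\mu(x),\qquad\lambda=\lambda_R+\lambda_B.$$

We shall see that, given $w$ and $q$, the two counts behave as independent Poisson variables with means $\lambda_R/q$ and $\lambda_B/q$.

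*Primitive tuples.* Call an $h$-tuple $A\in Y^h$, $h\le2k$, *primitive* if $A\mathbb Z^n=\mathbb Z^h$. A nonprimitive tuple is linearly dependent modulo some prime. This prime can be taken at most $\max(2,h!)$, since all minors are at most $h!$ in absolute value. For each prime, at most $2^hD^{h-1}$ tuples are dependent. Hence

$$\#\{\text{nonprimitive }h\text{-tuples}\}\le D^{h-1+o(1)}. \tag{8}$$

Let $A$ be primitive, and let $t\in\mathbb Z^h$ satisfy $\|t\|_\infty\le nM'$. Choose a nonsingular $h\times h$ submatrix $A_0$. The columns of $A$ generate the group $\mathbb Z^h/A_0\mathbb Z^h$, whose order is at most $h!$. Thus $t=Az'+A_0z''$ for integer vectors $z',z''$ with $\|z'\|_1\le h!$. Cramer's rule gives $\|z''\|_\infty\le h!\,(nM'+h!)$.

It follows that $t=Az$ for an integer vector with $\|z\|_1\le n^{O(k)}M'$. Translation by $z$ changes each atom of $w$ by a factor between $e^{-\|z\|_1/M}$ and $e^{\|z\|_1/M}$. By (3) and (7),

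$$\big|\Pr[Aw=t]-\Pr[Aw=0]\big|\le M^{-h}\Delta^{-1+o(1)}. \tag{9}$$

*Factorial moments.* Write $(\nu)_a=\nu(\nu-1)\cdots(\nu-a+1)$. We claim that, for each fixed $q$ and all $a,a'\ge0$ with $j=a+a'\le k$,

$$\mathbb E_w\Big|\,q^j\,\mathbb E_v\big[(\nu_R)_a(\nu_B)_{a'}\big]-\lambda_R^a\lambda_B^{a'}\Big|\le\Delta^{-1/3}. \tag{10}$$

For $I\in R^a\times B^{a'}$ put

$$\varphi_I=q^j\Pr_v[I(qw+v)=0],\qquad\psi_I=\prod_{x\in I}\mu(x).$$

The first term in (10) is the sum of $\varphi_I$ over tuples with distinct entries. The second is the sum of $\psi_I$ over all tuples.

We first discard the nonprimitive tuples. By (3), $\psi_I\le(q/M')^j$ always, and $\varphi_I\le(q/M')^j$ when $I$ is independent. By (7) and (8), the nonprimitive terms covered by these bounds sum to at most $D^{-1+o(1)}$.

It remains to treat $\varphi_I$ for dependent tuples with distinct entries. Such a tuple lies in the span of an independent subtuple $I_0$, of length $i<j$, that is not a flat of $Y$. Each $I_0$ accounts for at most $2^{k^2}$ tuples, and for these $\mathbb E_w\varphi_I\le q^jM^{-i}$. Lemma 2, applied to $Y$ with density 1, bounds the number of such $I_0$ by $D^{i-2/5+o(1)}$. Their total contribution in expectation is at most $D^{-2/5+o(1)}$.

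Now expand

$$\mathbb E_w\Big(\sum_{I\text{ primitive}}(\varphi_I-\psi_I)\Big)^2 \tag{11}$$

as a sum over pairs $(I,I')$, and let $A$ be their concatenation. The pairs with $A$ nonprimitive contribute at most $D^{2j-1+o(1)}(q/M')^{2j}=D^{-1+o(1)}$.

For primitive $I$, both $\varphi_I$ and $\psi_I$ have the form $\Pr_t[Iw=t]$, where $t$ is a random integer vector independent of $w$ with $\|t\|_\infty\le nM'$. For $\psi_I$, use an independent copy of $v$ in each row. For $\varphi_I$, note that $Iv$ is uniform modulo $q$, and take $t=-Iv/q$ conditioned on being integral.

If $A$ is primitive, each of the four products in $(\varphi_I-\psi_I)(\varphi_{I'}-\psi_{I'})$ therefore has expectation $\Pr[Aw=0]$, up to the error (9). The main terms cancel. Hence (11) is at most

$$D^{-1+o(1)}+(D/M)^{2j}\Delta^{-1+o(1)}=\Delta^{-1+o(1)}.$$

Cauchy–Schwarz now proves (10).

*Choice of the intensity.* Put $\kappa_0=\Pr[w_1=0]=\tanh(1/(2nM))$. Since $x_1=1$,

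$$\mathbb E\mu(x)=\kappa_0\,\mathbb E\exp\Big(-\frac1{nM}\Big|\sum_{i\ge2}w_ix_i+v\cdot x\Big|\Big).$$

For $i\ge2$ we have $\mathbb E|w_i|=1/\sinh(1/M)\le M$, and also $nM'\le M$. Jensen's inequality gives $\kappa_0/e\le\mathbb E\mu(x)\le\kappa_0$. With $\Lambda=\kappa_0|Y|$, admissibility then implies

$$\mathbb E\lambda\le\Lambda,\qquad\mathbb E\lambda_R\ge\beta\Lambda/11,\qquad\beta\Lambda\ge n^2/24.$$

Distinct patterns are linearly independent, so (3) gives $\mathbb E\lambda^2\le D/M+(D/M)^2\le n^{13}$.

Let $G$ be the event that $g\le\lambda\le n^{13}$ and $\lambda_R\ge\beta\lambda/44$. Its complement contributes at most $g+1+\beta\Lambda/44$ to $\mathbb E\lambda_R$. Thus $\mathbb E[\lambda_R\mathbf 1_G]\ge1$, and $\Pr(G)\ge n^{-13}$.

By Markov's inequality, the differences in (10) are all at most $\Delta^{-1/6}$, simultaneously for every $a,a',q$, outside an event of probability $\Delta^{-1/6+o(1)}$. On $G$, one of the at most $n$ values of $q$ satisfies $g\le\lambda/q<2g$.

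Consequently the following holds with probability at least $n^{-14}/2$ over $(w,q)$. The numbers $r=\lambda_R/q$ and $r'=\lambda_B/q$ satisfy

$$r\ge\frac{\beta g}{44},\qquad r+r'<2g,\qquad\big|\mathbb E_v[(\nu_R)_a(\nu_B)_{a'}]-r^ar'^{a'}\big|\le\Delta^{-1/6}\quad(a+a'\le k). \tag{12}$$

*Inclusion–exclusion.* Fix such $w$ and $q$. Since $10g-1$ is odd, Bonferroni's inequality gives

$$\mathbf 1[\nu_R=g,\ \nu_B=0]\ge\binom{\nu_R}{g}\sum_{i<10g}(-1)^i\binom{\nu_R+\nu_B-g}{i}=\sum_{a+a'<10g}(-1)^{a+a'}\frac{(\nu_R)_{g+a}(\nu_B)_{a'}}{g!\,a!\,a'!}.$$

Average over $v$, and use (12) and Taylor's formula for $e^{-(r+r')}$. We obtain

$$\Pr_v[\nu_R=g,\ \nu_B=0]\ge\frac{r^g}{g!}\Big(e^{-2g}-\frac{(2g)^{10g}}{(10g)!}\Big)-e^2\Delta^{-1/6}\ge\frac14\Big(\frac{\beta}{44e^2}\Big)^g.$$

The last step uses $g!\le g^g$, $(2g)^{10g}/(10g)!\le e^{-6g}$ and (7). Multiply by $n^{-14}/2$. Since $44e^2<400$ and $g\gg\log n$, the result exceeds $(\beta/400)^g$. This is property (b). ∎

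## VI. Analysis of $K(P)$ in the $P\gg1$ Limit

We now prove the Proposition. Apply Lemma 1 with $k=\lceil L^2\rceil$. If it gives a free set, (2) holds.

Otherwise half of $S$ lies in a subspace $W$ of dimension $O(L^5)$. Every flat of $X\cap W$ is a flat of $X$. Choose $\dim W$ coordinates, including the first, that determine the points of $W$. Keep only these coordinates, and pad with zeros to dimension $n=\lceil L^6\rceil$. This linear injection preserves flats. It turns $S\cap W\subset X\cap W$ into a pair $R_0\subset Z_0\subset Q_n$ with

$$|Z_0|\ge P/(2L^2),\qquad|R_0|\ge(\rho/2)|Z_0|.$$

Apply Lemma 3 with the vector of Lemma 5 and $\beta=\rho/2$. Here $\gamma\ge2^{-O(L^{0.7})}$ and $\gamma/\kappa=p\beta/(12n^7)\ge(\beta/512)^g$. Put

$$\omega=\lceil\log(1024/\rho)\rceil=O(\log L),\qquad b_1=g\omega.$$

We obtain a pair $R_1\subset Z_1$ of density at least $2^{-b_1}$, with $|Z_1|\ge2^{L-o(L)}$ and $f(Z_0,R_0)\ge g\,f(Z_1,R_1)$.

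Next apply Lemma 3 twice with the vector of Lemma 4, using $(b,s)=(b_1,s_1)$ and then $(b_2,s_2)$, where

$$s_1=\lfloor L^{1/4}\rfloor,\qquad b_2=55\,b_1s_1,\qquad s_2=\Big\lfloor\frac{L}{5500\,b_2}\Big\rfloor .$$

We have $b_1=L^{0.3+o(1)}$, $b_2=L^{0.55+o(1)}$ and $s_2=L^{0.45+o(1)}$. Thus $s_i\log n\le b_i$ at both steps, and the set being reduced has $2^{L-o(L)}>2^{24b_i}$ points. Since $55\,b_2s_2\le L/100$, the resulting pair satisfies

$$|Z_3|\ge2^{0.9L},\qquad|R_3|\ge2^{-L/100}|Z_3|,\qquad f(X,S)\ge g\,s_1s_2\,f(Z_3,R_3).$$

Finally apply Lemma 2 to this pair with $k=\lfloor L/20\rfloor$. Its failure probability is at most

$$2n^3\,2^{(0.25+0.03-0.36)L}=o(1),$$

so $f(Z_3,R_3)\ge\lfloor L/20\rfloor$. Also $gs_1s_2\ge L/(605000\,\omega)$ and $\omega\le11\log(2/\rho)$. This proves (2), and with it Theorem 1 and the bounds in Theorem 2.

It remains to check the running time. The procedure of Lemma 1 builds maximal free sets greedily and uses polynomially many rank computations on $0,1$ matrices.

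In each of the three reductions, the level $j$ is found by counting, and $u$ is redrawn until the two size inequalities in (6) hold. One draw succeeds with probability at least $\gamma\ge P^{-1/100}$. The laws of $u$ can be sampled in polynomial time within total variation $1/P$. In Lemma 5, for example, we may truncate to $|w_i|\le P$, since $nM=P^{o(1)}$.

The last free set is found by sampling and verified by linear algebra. Its successive preimages form the required flat. At most $P$ flats are constructed, and Sec. **II** converts each into two units with integer couplings in polynomial time. The algorithm always stores the training set without error, and its expected running time is polynomial in $N$ and $P$. This completes the proof of Theorem 2. ∎

## VII. Conclusion

A fully connected committee with $K$ hidden units realizes all outputs on every set of at most $cK\log^2K$ distinct binary patterns, for an absolute constant $c>0$, and this order cannot be improved. The corresponding guarantee for real patterns is only of order $K$. The discreteness of the inputs is thus worth a factor $\log^2K$, with no assumption on their dimension, distribution or correlations.

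Combining Theorem 2 with (1) also gives a statement about individual training sets. Fix $\varepsilon>0$. On *every* set of $P\ge2^{\varepsilon N}$ binary patterns, the least width that realizes all outputs is $\Theta_\varepsilon(P/\log^2P)$. The load per coupling at that width is $\alpha=\Theta_\varepsilon(\log K)$. Counting internal representations therefore gives the correct order of the capacity on every such set.

We have not determined the limit of $K(P)\log^2P/P$, if it exists, and the constant in our upper bound is very large. Nor do we find the optimal width for each training set whose rank is much larger than $\log P$. Such sets can require far fewer units than the worst case.
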